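# Lattice Width and the Polyhedrality of the Split Closure of an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Dey and Vielma found a three dimensional ellipsoid whose split closure is not a polytope. We ask how common this is. For a strictly convex body in dimension $n\ge3$, we show that a full dimensional split closure is a polytope exactly when it equals the Chvátal-Gomory closure. We then prove a flatness theorem with an absolute constant: for $n\ge 3$, no ellipsoid of lattice width at least $450$ has a polyhedral split closure. Finally, we consider Haar-random ellipsoids with a random center whose lattice width tends to a fixed $w>2$ as $n\to\infty$, and find a sharp threshold. With high probability, the split closure is a polytope if $w<4$, and requires $(w/4+o(1))^n$ nonlinear split cuts if $w>4$.

*Keywords:* Split Closure, Non-Linear Integer Programming, Lattice Width, Random Lattices

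## 1. Introduction

A split disjunction applied to a linear integer program produces linear inequalities. Applied to a convex nonlinear program it may produce a nonlinear inequality, which is more expensive to handle. It is therefore natural to ask whether these nonlinear cuts are needed, or whether the linear ones imply them.

For a convex body $C\subseteq\mathbb R^n$, $\pi\in\mathbb Z^n\setminus\{0\}$ and $\pi_0\in\mathbb Z$, let
$$C^{\pi,\pi_0}=\operatorname{conv}\{x\in C:\langle\pi,x\rangle\le\pi_0\ \text{ or }\ \langle\pi,x\rangle\ge\pi_0+1\}.$$
We write $\sigma_C$ for the support function of $C$, $B(y,r)$ for the closed Euclidean ball, and $\kappa_n$ for the volume of $B(0,1)$. All ellipsoids are bounded and full dimensional.

**Definition 1.1.** *For a set $D$ of pairs $(\pi,\pi_0)$, let $SC_D(C)=\bigcap_{D}C^{\pi,\pi_0}$, with $SC_\emptyset(C)=\mathbb R^n$. Taking all pairs gives the split closure $SC(C)$. The Chvátal-Gomory (CG) closure $\mathrm{CGC}(C)$ is defined by the CG cuts $\langle\pi,x\rangle\le\lfloor\sigma_C(\pi)\rfloor$. The lattice width of $C$ is $\min\{\sigma_C(\pi)+\sigma_C(-\pi):\pi\in\mathbb Z^n\setminus\{0\}\}$.*

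Cook, Kannan and Schrijver [6] proved that rational polyhedra have polyhedral split closures. For a strictly convex body, the CG closure is a rational polytope; see [9] for ellipsoids and [7] in general. Dadush, Dey and Vielma [8] showed that the split closure of such a body is defined by finitely many disjunctions and is polyhedral when $n=2$. They also gave one elongated ellipsoid in $\mathbb R^3$ for which a computer check shows that it is not polyhedral.

The set $C^{\pi,\pi_0}$ has since been described for wider classes of quadratic sets [1, 5, 10]. These descriptions treat one disjunction at a time, so they do not tell us whether a nonlinear cut is made redundant by the other disjunctions. To our knowledge, the example in [8] is the only earlier result on this question for ellipsoids in dimension $n\ge3$.

Our first result is a dichotomy. When the split closure is full dimensional, split cuts either add nothing to CG cuts or destroy polyhedrality.

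**Theorem 1.2.** *Let $n\ge3$ and let $C\subseteq\mathbb R^n$ be a strictly convex body such that $SC(C)$ has nonempty interior. Then $SC(C)$ is a polytope if and only if $SC(C)=\mathrm{CGC}(C)$.*

Our second result says that an ellipsoid with a polyhedral split closure is flat. It extends to bodies whose curvature varies by a bounded factor.

**Definition 1.3.** *A convex body is $K$-round if, after an invertible linear map, it has a $C^2$ boundary whose principal radii of curvature all lie in $[\rho,K\rho]$ for some $\rho>0$.*

**Theorem 1.4.** *Let $n\ge3$ and $C\subseteq\mathbb R^n$. Then $SC(C)$ is not a polytope in either of the following cases.*

1. *$C$ is an ellipsoid of lattice width at least $450$.*
2. *$C$ is a $K$-round body of lattice width at least $11000K^3$.*

Neither bound depends on $n$. In contrast, the classical flatness bound for ellipsoids without integer points grows linearly with $n$ [2]. Part 2 shows in particular that, for $n\ge 3$, all sufficiently large dilates of a $C^2$ body of positive curvature have non-polyhedral split closures.

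For typical ellipsoids in high dimension we can locate the transition exactly. We use the natural measure on ellipsoids of a given volume, taken up to affine automorphisms of $\mathbb Z^n$.

**Definition 1.5.** *For $w>0$, let $E_{n,w}=gB(0,\kappa_n^{1/n}w/2)+c$, where $g$ follows the invariant probability measure on $SL_n(\mathbb Z)\backslash SL_n(\mathbb R)$, and $c$ is independent of $g$ and uniform in $[0,1)^n$.*

*For an ellipsoid $E$, let $N(E)$ be the least size of a set $D$ with $SC(E)=SC_D(E)$. Let $\nu(E)$ be the least size of a set $D$ with $SC(E)=P\cap SC_D(E)$ for some polyhedron $P$.*

Thus $\nu(E)$ counts the nonlinear split cuts that remain necessary when linear inequalities are free. It vanishes exactly when $SC(E)$ is a polytope. We say that an event holds *with high probability* (whp) if its probability tends to $1$ as $n\to\infty$.

**Theorem 1.6.** *Fix $w>2$ and let $E=E_{n,w}$ with $n\to\infty$. The lattice width of $E$ tends to $w$ in probability, and the following hold.*

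1. *If $w<4$, then whp $SC(E)=\mathrm{CGC}(E)$, and this set is a full dimensional rational polytope.*
2. *If $w>4$, then $\nu(E)^{1/n}\to w/4$ in probability. In particular, whp $SC(E)$ is not a polytope.*
3. *$N(E)^{1/n}\to\frac12\big(w+\sqrt{w^2-4}\big)$ in probability.*

Part 3 gives the typical size of the finite description whose existence was proved in [8]. Random models have been used before in fixed dimension, for integer hulls [3] and for split cuts of two-row linear relaxations [4]. Our main tool in high dimension is a theorem of Ordentlich, Regev and Weiss [11] on smooth lattice coverings.

## 2. Proof of Theorem 1.2

We use the following known results.

**Theorem 2.1** ([7, 8])**.** *Let $C$ be a strictly convex body. Then $SC(C)\subseteq\mathrm{CGC}(C)\subseteq C$, the set $\mathrm{CGC}(C)$ is a rational polytope, and $SC(C)=SC_D(C)$ for some finite $D$.*

It will be convenient to change coordinates by an invertible affine map $x\mapsto T(x-c)$. The integer pairs $(\pi,\pi_0)$ then become the elements of
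$$\Gamma=\{(a,b):a\in\Lambda,\ b\in\langle a,z\rangle+\mathbb Z\},\qquad\text{where }\Lambda=(T^{-1})^{\mathsf T}\mathbb Z^n,\quad z=-Tc.$$
A *disjunction* is a pair $(a,b)\in\Gamma$ with $a\ne0$, and $C^{a,b}$ is defined as before.

We call $(a,b)$ *two-sided* if both halfspaces $\langle a,x\rangle\le b$ and $\langle a,x\rangle\ge b+1$ meet $C$. In that case both bounding hyperplanes meet $C$. Otherwise one halfspace misses $C$, and the other contains $\mathrm{CGC}(C)$.

*Proof of Theorem 1.2.* If $SC(C)=\mathrm{CGC}(C)$, then $SC(C)$ is a polytope by Theorem 2.1. Conversely, suppose that $SC(C)$ is a full dimensional polytope. It suffices to show that each of its facet inequalities is valid for $\mathrm{CGC}(C)$.

Let $F$ be a facet, with hyperplane $H$ and halfspace $H^+\supseteq SC(C)$. Let $x$ be in the relative interior of $F$. Since finitely many disjunctions define $SC(C)$, the point $x$ lies on the boundary of some $C^{a,b}$. A halfspace supporting $C^{a,b}$ at $x$ also supports $SC(C)$ at $x$, so it equals $H^+$.

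Let $C^0=\{y\in C:\langle a,y\rangle\le b\}$ and $C^1=\{y\in C:\langle a,y\rangle\ge b+1\}$. Then
$$F\subseteq C^{a,b}\cap H=\operatorname{conv}\big((C^0\cap H)\cup(C^1\cap H)\big).$$
As $\dim F\ge2$, one of the two sets on the right, say $C^0\cap H$, contains two distinct points. Their midpoint is interior to $C$ by strict convexity. Near this midpoint, $C^0$ therefore coincides with the halfspace $\{y:\langle a,y\rangle\le b\}$. Since $H^+$ supports $C^0$ there, $H^+$ is this halfspace. Now $C^1\subseteq H^+$ forces $C^1=\emptyset$, and hence $H^+\supseteq\mathrm{CGC}(C)$. □

## 3. Proof of Theorem 1.4

We begin with three elementary facts. The first is a directional form of [8, Lemma 2.5].

**Lemma 3.1.** *Let $C$ be a convex body and $(a,b)$ a disjunction.*

1. *Suppose that $\langle a,d\rangle\ge1$. If $x\pm d\in C$, then $x\in C^{a,b}$. If $x\pm d\in\operatorname{int}C$, then $x\in\operatorname{int}C^{a,b}$.*
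2. *Suppose that $(a,b)$ is two-sided, and let $S^i=\{x\in C:\langle a,x\rangle=b+i\}$. For $0\le\lambda\le1$, the section of $C^{a,b}$ by $\langle a,x\rangle=b+\lambda$ is $(1-\lambda)S^0+\lambda S^1$.*
3. *If moreover $a$ is primitive in $\Lambda$, then these sections lie in $C^{a',b'}$ for every disjunction with $a'$ parallel to $a$.*

*Proof.* 1. If $b<\langle a,x\rangle<b+1$, then $x-d$ and $x+d$ satisfy the two sides of the disjunction. Otherwise $x$ itself satisfies it. The second claim follows by applying the first to all points near $x$.

2. A segment in $C$ joining the two sides of the disjunction passes through $S^0$ and $S^1$.

3. We have $a'=ka$ and $b'\in kb+\mathbb Z$ for some integer $k$. So $\langle a',x\rangle-b'$ is an integer on $S^0\cup S^1$, which gives $S^0\cup S^1\subseteq C^{a',b'}$. □

We also use a standard fact about lattices. If $v$ is a shortest nonzero vector of a lattice and $v'$ is a lattice vector not parallel to $v$, then
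$$\operatorname{dist}(v',\mathbb Rv)\ge\tfrac{\sqrt3}{2}\|v\|.\tag{1}$$
Indeed, after subtracting an integer multiple of $v$, the component of $v'$ along $v$ has length at most $\|v\|/2$.

*Proof of Theorem 1.4.* Choose coordinates in which $C$ is a ball centered at the origin (part 1) or satisfies the curvature bounds of Definition 1.3 (part 2). Scale and rotate so that $a=e_1$ is a shortest nonzero vector of $\Lambda$. Choose $(a,b)\in\Gamma$ with
$$\tau:=\sigma_C(a)-(b+1)\in(0,1].$$
Let $S_t=\{x\in C:x_1=\sigma_C(a)-t\}$ be the section at depth $t$. The hyperplanes of $(a,b)$ are at depths $\tau$ and $\tau+1$. We work in the hyperplane $x_1=b+\frac12$ halfway between them.

*Proof of 1.* Here $C=B(0,w/2)$, where $w\ge450$ is the lattice width. Lemma 3.1(1), applied to each disjunction $(a',b')$ with $d=a'/\|a'\|^2$, gives $B(0,w/2-1)\subseteq SC(C)$. By Theorem 1.2 it suffices to find a point of $\mathrm{CGC}(C)\setminus C^{a,b}$.

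The section $S_t$ is a ball of radius $f(t)=\sqrt{t(w-t)}$. In the middle hyperplane, $C$ has radius $s=f(\tau+\frac12)$ and $C^{a,b}$ has radius $m=\frac12(f(\tau)+f(\tau+1))$. Note that $14\le s\le\sqrt{3w/2}$. A direct computation, the concavity of $f$, and the bound $\sqrt{(w-1)(w-2)}\le w-\frac32$ give
$$s^2-m^2=\frac{1+(f(\tau+1)-f(\tau))^2}{4}\ge\frac{1+(f(2)-f(1))^2}{4}\ge\frac{3-2\sqrt2}{4}\,w.\tag{2}$$

Put $\alpha=2/\sqrt3$ and $h=\sqrt{2s\alpha-\alpha^2}$. Then $(s-\alpha)^2+h^2=s^2$ and $\frac43<h\le(8w)^{1/4}$. Define
$$x=(b+\tfrac12)e_1+(s-\alpha)e_2+(h-\tfrac43)e_3\in C.$$
We have
$$s^2-x_2^2-x_3^2=\tfrac83h-\tfrac{16}9\le\tfrac83(8w)^{1/4}-\tfrac{16}9<\frac{3-2\sqrt2}{4}\,w.$$
For the last inequality, at $w=450$ the left side is below $18.9$ and the right side is above $19.3$, and the right side has the larger derivative for $w\ge450$. Comparing with (2) gives $x_2^2+x_3^2>m^2$, so $x\notin C^{a,b}$.

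We now check the CG cut with normal $a'\in\Lambda\setminus\{0\}$. It holds at $x$ whenever $\langle a',y-x\rangle\ge1$ for some $y\in C$. We may assume that $e_2$ points along a shortest nonzero vector of the projection of $\Lambda$ onto $e_1^\perp$. Applying (1) to $\Lambda$ and to this projection leaves three cases.

- The vector $a'$ is parallel to $e_1$. By Lemma 3.1(3) the cut holds at $(b+\frac12)e_1$, and hence at $x$.
- The vector $a'$ lies in $\operatorname{span}(e_1,e_2)$ and $|a_2'|\ge\sqrt3/2$. Take $y=(b+\frac12)e_1\pm se_2$, with the sign of $a_2'$.
- The component of $a'$ orthogonal to $\operatorname{span}(e_1,e_2)$ has length at least $3/4$. Let $\xi$ be its unit direction and take $y=x+\frac43\xi$. The component of $y$ orthogonal to $\operatorname{span}(e_1,e_2)$ has length at most $h$, so $y\in C$.

Thus $x\in\mathrm{CGC}(C)$.

*Proof of 2.* Fix a unit vector $\omega\perp a$ and let $f(t)=\sigma_{S_t}(\omega)$. The graph of $f$ is half of the boundary of the projection of $C$ onto $\operatorname{span}(a,\omega)$. Parametrize this curve by the angle $\phi\in(0,\pi)$ between its outer normal and $a$.

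The radius of curvature $q(\phi)$ of the curve is the Hessian form of $\sigma_C$ at the unit normal, evaluated on a unit tangent vector. The eigenvalues of this form on the tangent space are the principal radii of $C$ [13, Section 2.5]. Hence $\rho\le q\le K\rho$. Along the curve,
$$\frac{dt}{d\phi}=q\sin\phi,\qquad f'(t)=\cot\phi,\qquad f''(t)=-\frac1{q\sin^3\phi}.$$

Integrating the first identity shows that the width of $C$ in direction $a$ is at most $2K\rho$. Therefore $\rho\ge5500K^2$. It also shows that $t\ge\rho(1-\cos\phi)\ge\frac\rho2\sin^2\phi$. For $0<t\le2$ we get $-f''(t)\ge\sqrt\rho/(8K)$, and so
$$f(\tau+\tfrac12)-\frac{f(\tau)+f(\tau+1)}2\ge\frac{\sqrt\rho}{64K}>\frac2{\sqrt3}.$$

Let $M=\frac12(S_\tau+S_{\tau+1})$. Since the last bound holds for every $\omega$, we have $x\pm d\in C$ whenever $x\in M$, $d\perp a$ and $\|d\|\le2/\sqrt3$. By (1) and Lemma 3.1(1), $M\subseteq C^{a',b'}$ for every $a'$ not parallel to $a$.

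By Lemma 3.1(2) and (3), the section of $SC(C)$ by the middle hyperplane is then exactly $M$. This set is a Minkowski average of two strictly convex bodies of dimension $n-1\ge2$. It is therefore strictly convex of the same dimension, and is not a polytope. □

## 4. Proof of Theorem 1.6

Put $r=w/2>1$ and change coordinates so that $E_{n,w}$ becomes $C=B(0,r)$. Then $\Lambda$ is a Haar-random lattice of covolume $\kappa_n$. Given $\Lambda$, the point $z$ is uniform modulo the dual lattice $\Lambda^*$. Define
$$\delta(x)=r^2-\|x\|^2.$$

The threshold comes from comparing two quantities. CG cuts remove all points at which $\delta$ is slightly below $1$. A two-sided disjunction only removes points with $\delta<r/(2\|a\|)$, and the shortest vectors of $\Lambda$ have length about $1$. The two quantities agree at $r=2$.

We need two facts about random lattices.

**Theorem 4.1** (Siegel [14], Rogers [12])**.** *For $n\ge3$ and nonnegative measurable functions $f_1,f_2$,*
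$$\mathbb E\sum_{a\in\Lambda\setminus\{0\}}f_1(a)=\frac1{\kappa_n}\int f_1,\qquad \mathbb E\sum_{\substack{a,a'\in\Lambda\\ \text{linearly independent}}}f_2(a,a')=\frac1{\kappa_n^2}\iint f_2.$$

**Lemma 4.2.** *Fix $R>1$, $Y\ge0$ and $0<\eta<\frac12$. Whp the following holds simultaneously for all $y\in B(0,Y)$, all unit vectors $u$ and all $\beta\in\mathbb R$. At least $R^n/(5n^2)$ pairs $(a,b)\in\Gamma$ satisfy*
$$\|a-y\|\le R,\qquad|\langle a-y,u\rangle|\le\eta,\qquad|b-\beta|\le\eta.$$

Lemma 4.2 is proved in the Appendix.

By Theorem 4.1, the expected number of nonzero vectors of $\Lambda$ in $B(0,L)$ is $L^n$. Together with Lemma 4.2 at $y=0$, this shows that the shortest length $\lambda_1(\Lambda)$ tends to $1$ in probability. Hence the lattice width $2r\lambda_1(\Lambda)$ tends to $w$.

The next lemma describes what a single disjunction can remove. Its second part includes [8, Lemma 3.6], written in angular coordinates.

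**Lemma 4.3.** *Let $(a,b)$ be a disjunction and $C=B(0,r)$.*

1. *Let $u$ be a unit vector, and let $x\in\mathbb Ru$ be interior to $C$ but not to $C^{a,b}$. Then*
$$\|a\|\le\frac1{r-\|x\|}\qquad\text{and}\qquad\operatorname{dist}(a,\mathbb Ru)\le\delta(x)^{-1/2}.$$
2. *Suppose that $(a,b)$ is two-sided. Define $\phi,\psi$ by*
$$b=r\|a\|\cos(\phi+\psi),\qquad b+1=r\|a\|\cos(\phi-\psi),\qquad0\le\phi-\psi<\phi+\psi\le\pi.$$
*A point $x\in C$ at angle $\theta$ from $a$ lies in $C^{a,b}$ if and only if $\|x\|\cos(\theta-\phi)\le r\cos\psi$. Every $x\in C\setminus C^{a,b}$ satisfies*
$$\delta(x)<r^2\sin^2\psi=\frac1{4\|a\|^2\sin^2\phi}\le\frac r{2\|a\|}.\tag{3}$$

*Proof.* 1. If the first bound fails, apply Lemma 3.1(1) with $d=a/\|a\|^2$. If the second fails, apply it with $d=a^\perp/\|a^\perp\|^2$, where $a^\perp$ is the component of $a$ orthogonal to $u$.

2. By Lemma 3.1(2), $C^{a,b}$ is a solid of revolution about $\mathbb Ra$. Its profile is a half-disc in which the arc between the angles $\phi-\psi$ and $\phi+\psi$ is replaced by its chord. This chord lies on the line $\|x\|\cos(\theta-\phi)=r\cos\psi$, which proves the first claim.

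In particular, removed points have $\|x\|>r\cos\psi$. Subtracting the equations for $b+1$ and $b$ gives $2r\|a\|\sin\phi\sin\psi=1$. Since $\psi\le\phi\le\pi-\psi$, we also have $\sin\psi\le\sin\phi$. This proves (3). □

For the upper bounds we follow the idea of [8]: once the CG closure stays away from the boundary, only short vectors matter. Here we need the distance from the boundary with the sharp constant.

**Lemma 4.4.** *Fix $0<\varepsilon<1$. Let $B_\varepsilon=\{x:\delta(x)\ge1-\varepsilon\}$, and let $D_\varepsilon$ be the set of disjunctions with $B_\varepsilon\not\subseteq C^{a,b}$. Then whp*
$$0\in\operatorname{int}SC(C)\qquad\text{and}\qquad SC(C)=SC_{D_\varepsilon}(C).$$

*Proof.* Whp $\lambda_1(\Lambda)>2/(r+1)$, and then Lemma 4.3(1) gives $B(0,(r-1)/2)\subseteq SC(C)$.

Choose $R>1$ and $\eta>0$ such that
$$\tfrac12(1-\varepsilon+R^2)+(2r+3)\eta<1,$$
and assume the conclusion of Lemma 4.2 with $Y=r$. For $x\in\mathrm{bd}(B_\varepsilon)$, apply it with $y=x$, $u=x/\|x\|$ and $\beta=\|x\|^2-(r+2)\eta$. We obtain $(a,b)\in\Gamma$ with $\|a-x\|\le R$ and
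$$\eta\le\langle a,x\rangle-b\le(2r+3)\eta<1.$$
In particular $a\ne0$, because $a=0$ would make $b$ an integer. Moreover,
$$r\|a\|-\langle a,x\rangle\le\frac{r^2+\|a\|^2}2-\langle a,x\rangle=\frac{\delta(x)+\|a-x\|^2}2\le\frac{1-\varepsilon+R^2}2.$$
Adding the two estimates gives $\sigma_C(a)=r\|a\|<b+1$. So the inequality $\langle a,\cdot\rangle\le b$ is valid for $\mathrm{CGC}(C)$, and $x$ violates it.

Hence $SC(C)$ misses $\mathrm{bd}(B_\varepsilon)$. By the definition of $D_\varepsilon$, we have $SC_{D_\varepsilon}(C)\cap B_\varepsilon=SC(C)\cap B_\varepsilon$. The convex set $SC_{D_\varepsilon}(C)$ thus contains $0$ and misses $\mathrm{bd}(B_\varepsilon)$. It therefore lies in $B_\varepsilon$ and equals $SC(C)$. □

For the lower bounds we find many disjunctions that act in places no other direction can reach.

**Lemma 4.5.** *Fix $L>1$, $0<\gamma<1$, $0<\eta<\frac12$, $\beta\in\mathbb R$ and $\theta\in[0,\pi]$. Whp there are at least $L^n/(20n^2)$ disjunctions $(a,b)$, with pairwise non-parallel primitive vectors $a$, that have the following properties.*

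1. *$L-\eta\le\|a\|\le L$ and $|b-\beta|\le\eta$.*
2. *There is a unit vector $u(a)$ at angle $\theta$ from $a$ such that every $x\in\mathbb Ru(a)$ with $\delta(x)>\gamma^{-2}$ has a neighborhood contained in all sets $C^{a',b'}$ with $a'$ not parallel to $a$.*

*Proof.* For $a\in\mathbb R^n\setminus\{0\}$, choose a unit vector $u(a)$ at angle $\theta$ from $a$, as a measurable function of $a$ alone. Let
$$Z(a)=\{a'\in B(0,2r):\operatorname{dist}(a',\mathbb Ru(a))\le\gamma\}.$$
This set has volume at most $4r\kappa_{n-1}\gamma^{n-1}$. Call $a$ *blocked* if $Z(a)$ contains a vector of $\Lambda$ linearly independent of $a$.

Lemma 4.2 with $y=0$ and $R=L$ gives whp at least $L^n/(5n^2)$ pairs with $\|a\|\le L$ and $|b-\beta|\le\eta$. Their vectors $a$ are distinct because $\eta<\frac12$. Discard those for which $a$ is shorter than $L-\eta$, is not primitive, or is blocked. By Theorem 4.1, the expected number of such vectors in $B(0,L)$ is at most
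$$1+(L-\eta)^n+\sum_{k\ge2}(L/k)^n+4r\frac{\kappa_{n-1}}{\kappa_n}\gamma^{n-1}L^n.$$
Since $\kappa_{n-1}/\kappa_n=O(\sqrt n)$, this is $o(L^n/n^2)$. By Markov's inequality, whp at least $L^n/(10n^2)$ pairs remain. A line through the origin contains at most two primitive vectors, so we can keep half of these pairs with pairwise non-parallel vectors.

It remains to check property 2. By Lemma 4.3(1), a disjunction $(a',b')$ that removes a point $y$ of the open set $\{\delta>1\}$ has $\|a'\|\le(r+\|y\|)/\delta(y)<2r$. So only finitely many disjunctions remove points of this set. If $(a',b')$ is one of them and $a'$ is not parallel to $a$, then
$$\operatorname{dist}(a',\mathbb Ru(a))>\gamma>\delta(x)^{-1/2},$$
because $a$ is not blocked. Lemma 4.3(1) gives $x\in\operatorname{int}C^{a',b'}$. Intersecting these finitely many interiors with $\{\delta>1\}$ gives the required neighborhood. □

*Proof of Theorem 1.6.* We first prove part 1 and the upper bounds. Let $D'_\varepsilon$ be the set of two-sided members of $D_\varepsilon$. By Lemma 4.4, whp
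$$SC(C)=SC_{D_\varepsilon}(C)=\mathrm{CGC}(C)\cap SC_{D'_\varepsilon}(C).$$
Thus $N(E)\le|D_\varepsilon|$ and $\nu(E)\le|D'_\varepsilon|$. By Lemma 4.3,
$$\|a\|\le\frac1{r-\sqrt{r^2-1+\varepsilon}}\ \text{ on }D_\varepsilon,\qquad\|a\|\le\frac r{2(1-\varepsilon)}\ \text{ on }D'_\varepsilon.\tag{4}$$

If $r<2$, choose $\varepsilon$ so that the second bound is less than $1$. Then whp $D'_\varepsilon=\emptyset$, which proves part 1.

In general, for fixed $L$, whp $B(0,L)$ contains at most $nL^n$ nonzero vectors of $\Lambda$. Each of them has at most $2rL+2$ values of $b$ with $C^{a,b}\ne C$. As $\varepsilon\to0$, the bounds in (4) tend to
$$r+\sqrt{r^2-1}=\tfrac12\big(w+\sqrt{w^2-4}\big)\qquad\text{and}\qquad r/2=w/4.$$
This gives the upper bounds in parts 3 and 2.

*Lower bound in 2.* Let $r>2$ and fix $L\in(1,r/2)$. Define $\theta\in(0,\pi/2)$ by $2rL\sin^2\theta=1$, and choose $\gamma\in(0,1)$ with $\gamma^{-2}<r/(2L)$. Apply Lemma 4.5 with small $\eta$ and $\beta=rL-1-(r+2)\eta$. Each resulting disjunction has $b>0$ and
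$$\eta\le r\|a\|-(b+1)\le(r+3)\eta,$$
so it is two-sided.

As $\eta\to0$, its angles satisfy $\cos(\phi-\psi)\to1$ and $\cos(\phi+\psi)\to1-1/(rL)=\cos2\theta$. Hence $\phi,\psi\to\theta$, uniformly in $n$ and in the disjunction. For small $\eta$ we therefore have $|\theta-\phi|<\psi$. By Lemma 4.3(2), the point
$$x=\frac{r\cos\psi}{\cos(\theta-\phi)}\,u(a)$$
lies on the boundary of $C^{a,b}$, strictly between the two hyperplanes. Also $\delta(x)\to r^2\sin^2\theta=r/(2L)$, so we may fix $\eta$ small enough that $\delta(x)>\gamma^{-2}$.

Let $U$ be the neighborhood of $x$ given by Lemma 4.5, shrunk to lie between the two hyperplanes. By Lemma 3.1(3),
$$SC(C)\cap U=C^{a,b}\cap U.$$
Suppose that $SC(C)=P\cap SC_D(C)$, where $P$ is a polyhedron and no member of $D$ is parallel to $a$. Then $U\subseteq SC_D(C)$, and so $P\cap U=C^{a,b}\cap U$.

However, the section of $C^{a,b}$ through $x$ orthogonal to $a$ is a ball of positive radius and dimension $n-1\ge2$, with $x$ on its boundary. It cannot agree with a polyhedron near $x$. So $D$ has a member parallel to each of our vectors $a$, and whp $\nu(E)\ge L^n/(20n^2)$. Letting $L\to r/2$ proves part 2.

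*Lower bound in 3.* Fix $L\in(1,r+\sqrt{r^2-1})$, so that $0<r-1/L<\sqrt{r^2-1}$. Choose $\gamma\in(0,1)$ with $\gamma^{-2}<r^2-(r-1/L)^2$. Apply Lemma 4.5 with $\theta=0$ and $\beta=rL-1+2\eta$. Then $b+1>r\|a\|$, so $C^{a,b}$ lies in the halfspace $\langle a,\cdot\rangle\le b$.

The point $x=ba/\|a\|^2$ lies on the boundary of this halfspace, and $\|x\|\to r-1/L$ as $\eta\to0$. So $\delta(x)>\gamma^{-2}$ for small fixed $\eta$. The neighborhood given by Lemma 4.5 then contains points that are removed by $(a,b)$ and by no disjunction with a non-parallel vector. Every $D$ with $SC_D(C)=SC(C)$ thus has a member parallel to $a$. Hence whp $N(E)\ge L^n/(20n^2)$, and letting $L\to r+\sqrt{r^2-1}$ completes the proof. □

## 5. Observations and Open Questions

Some hypothesis beyond strict convexity is needed in Theorem 1.4. For a positive integer $m$, any strictly convex body $C$ with $[0,m]^n\subseteq C\subseteq(-1,m+1)^n$ has lattice width at least $m$. Its CG closure and split closure both equal $[0,m]^n$.

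One might expect the threshold $4$ of Theorem 1.6 to be the best constant in Theorem 1.4(1). It is not, because centering the ellipsoid at an integer point can keep the closure polyhedral at larger widths.

**Proposition 5.1.** *Fix $4.8<w<2\sqrt6$, and define $E$ as in Definition 1.5 but with $c=0$. Then whp $SC(E)=\mathrm{CGC}(E)$.*

*Proof.* Now $\Gamma=\Lambda\times\mathbb Z$ and $2.4<r<\sqrt6$. Since $r^2<6$, we can choose $\rho>0$ with
$$\frac{25r^2}{36-r^2}<\rho^2<\frac{5r^2}6.$$
The first inequality allows us to choose $t>5/\rho$ with $t^2+1<36/r^2$.

Without its condition on $b$, Lemma 4.2 is a statement about $\Lambda$ alone. Apply it with $y=tu$, with $R$ close to $1$ and with $\eta$ small. Whp, for every unit vector $u$ there is $a\in\Lambda$ with $\langle a,\rho u\rangle>5$ and $r\|a\|<6$. Thus $\rho u\notin\mathrm{CGC}(C)$. Since $0\in\mathrm{CGC}(C)$, we get $\mathrm{CGC}(C)\subseteq B(0,\rho)$, and so $\delta>r^2/6$ on $\mathrm{CGC}(C)$.

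Let $(a,b)$ be two-sided and let $x\in C\setminus C^{a,b}$. Replacing $(a,b)$ by $(-a,-b-1)$ if necessary, assume $b\ge0$.

- If $b\ge2$, then $\|a\|\ge3/r$, and (3) gives $\delta(x)<r^2/6$.
- If $b\le1$, we use that whp $\lambda_1(\Lambda)\ge0.99$. Then $0\le\cos\phi\le2/(r\|a\|)<0.85$, and (3) gives $\delta(x)<0.92<r^2/6$.

In both cases $x\notin\mathrm{CGC}(C)$. So no disjunction removes a point of $\mathrm{CGC}(C)$. □

Let $w^*$ be the supremum of the lattice widths of ellipsoids, in dimensions $n\ge3$, whose split closure is a polytope. We have shown that $2\sqrt6\le w^*\le450$, and we expect the upper bound to be far from tight. The value of $w^*$ remains open, as does the probability that $SC(E_{n,w})$ is a polytope at $w=4$. It would also be interesting to know whether the iterated split closures of $E_{n,w}$ have sharp polyhedrality thresholds of their own.

## 6. Appendix A: Disjunctions with a Prescribed Right Hand Side

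The proof of Lemma 4.2 uses two published results.

**Theorem 6.1** (special case of [11, Theorem 1.2])**.** *Let $\mathcal L\subseteq\mathbb R^n$ be a Haar-random lattice of a given covolume, and let $Q\subseteq\mathbb R^n$ be a convex body with $V:=\operatorname{vol}(Q)/\operatorname{covol}(\mathcal L)\ge n^4$. Then whp every translate of $Q$ contains between $V/2$ and $3V/2$ points of $\mathcal L$.*

**Theorem 6.2** ([2])**.** *For every full rank lattice $\Lambda\subseteq\mathbb R^n$, each point of $\mathbb R^n$ is within distance $n/(2\lambda_1(\Lambda))$ of $\Lambda^*$.*

We control the right hand side $b$ by passing to a sublattice of prime index. The fact that this operation preserves the Haar measure is classical, and is also used in [11].

*Proof of Lemma 4.2.* Decreasing $\eta$ only strengthens the claim, so assume that $R':=\sqrt{R^2-\eta^2}>1$. Choose a prime $p\in[n^2,2n^2]$ and write
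$$pz=v+e,$$
where $v$ is a point of $\Lambda^*$ nearest to $pz$. By Theorem 4.1, whp $\lambda_1(\Lambda)\ge\frac12$, and then $\|e\|\le n$ by Theorem 6.2.

Given $\Lambda$, the class of $v$ is uniform in $\Lambda^*/p\Lambda^*$. We condition on this class being nonzero. That event has probability $1-p^{-n}$ for every $\Lambda$, so the law of $\Lambda$ is unchanged. The sets
$$\Lambda_j=\{a\in\Lambda:\langle a,v\rangle\equiv j\pmod p\},\qquad j\in\mathbb Z,$$
are then the cosets of $\Lambda_0$, and $\Lambda_0$ is uniform among the sublattices of $\Lambda$ of index $p$. Its law is invariant under $SL_n(\mathbb R)$, so $\Lambda_0$ is a Haar-random lattice of covolume $p\kappa_n$.

Apply Theorem 6.1 to $\Lambda_0$ and to balls of radii $R$ and $R'$. Whp, for all $j\in\mathbb Z$ and all $y\in\mathbb R^n$,
$$|\Lambda_j\cap B(y,R)|\ge\frac{R^n}{2p},\qquad|\Lambda_j\cap B(y,R')|\le\frac{3(R')^n}{2p}.\tag{5}$$

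Now let $y,u,\beta$ be as in the lemma, and choose $j\in\mathbb Z$ with $|j/p-\beta|\le1/p$. For $a\in\Lambda_j\cap B(y,R)$, put $b=(j+\langle a,e\rangle)/p$. Then $b\in\langle a,z\rangle+\mathbb Z$, so $(a,b)\in\Gamma$. For large $n$,
$$|b-\beta|\le\frac{1+(Y+R)n}{n^2}\le\eta.$$

If $a\in B(y,R)$ and $\pm\langle a-y,u\rangle>\eta$, then
$$\|a-(y\pm\eta u)\|^2\le R^2-2\eta^2+\eta^2=(R')^2.$$
So the vectors that violate $|\langle a-y,u\rangle|\le\eta$ lie in two balls of radius $R'$. By (5), the number of pairs satisfying all three conditions is at least
$$\frac{R^n/2-3(R')^n}{p}\ge\frac{R^n}{5n^2}$$
for all large $n$. □
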